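# Sparsity Replaces Smoothing: The Query Complexity of Doubly-regularized Spectral Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly-regularized spectral risk minimization (SRM) combines a distribution shift regularization (DSR) on the sample weights with a non-differentiable regularization (NDR) on the parameters. Existing stochastic methods obtain their linear rates from the DSR and treat the NDR as an obstacle. We show that the sparsity produced by the NDR can do the work of the DSR. If the solution is $s$-sparse, then $\tilde{\mathcal O}((n+\sqrt{ns\kappa_\sigma\kappa})\ln(1/\varepsilon))$ single-sample queries suffice, where $n$ is the sample size, $\kappa$ the condition number, and $\kappa_\sigma/n$ the largest spectral weight. The bound holds for every spectrum and every shift cost, including zero, and does not involve the Lipschitz constant of the losses. It is valid in any norm, and in that generality it is optimal up to logarithms. In the Euclidean norm we prove a phase transition. For the conditional value-at-risk with $s=n^a$ and $\kappa=n^b$, a constant number of passes gives inverse-polynomial accuracy if $a+b<1$, whereas uniform sampling needs polynomially many passes if $a+b>1$. The results concern queries: the method attaining the optimal bound is not polynomial-time.

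## 1 Introduction

Distributionally robust optimization trains a model against the worst reweighting of its training set. In SRM, the weights range over $\mathcal P(\sigma)$, the convex hull of the permutations of a spectrum $0\le\sigma_1\le\dots\le\sigma_n$ with $\sum_i\sigma_i=1$. For example, the conditional value-at-risk (CVaR) averages the $k$ largest losses. The **doubly-regularized SRM model**, studied in the paper that introduced the PSG-SRM algorithm (Anonymous, n.d.), is

$$\min_{w\in\mathbb R^d}F(w):=\mathcal R(\ell(w))+g(w),\qquad \mathcal R(l):=\max_{q\in\mathcal P(\sigma)}\Big\{q^\top l-\frac\nu n\sum_{i=1}^n\mathfrak f(nq_i)\Big\}.\tag{1}$$

Here $\ell=(\ell_1,\dots,\ell_n)$ collects the losses. The **DSR** is the divergence generated by a continuous convex function $\mathfrak f$ on $[0,\infty)$, weighted by the shift cost $\nu\ge0$. The **NDR** is a convex function $g$ such as $\lambda\|w\|_1$. We write $\kappa_\sigma:=n\sigma_n$. This number is bounded for CVaR at a fixed level, for extremiles, and for exponential spectra.

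The aim of this line of work is to solve (1) as cheaply as ordinary empirical risk minimization (ERM). PROSPECT (Mehta et al., 2024a) achieves this when $\nu$ is large. DRAGO (Mehta et al., 2024b) allows any $\nu>0$, but its number of passes grows like $1/\sqrt\nu$. SOREL (Ge & Jiang, 2025) handles $\nu=0$ with an NDR and converges sublinearly. PSG-SRM keeps the DSR in order to claim $\mathcal O(n\ln(n/\varepsilon))$ iterations with an NDR when $n$ is large. This leaves two questions. Is the DSR needed for such a rate? And how large must $n$ be?

Three difficulties arise as $\nu\to0$. **1.** The weights become discontinuous in the losses, so stale losses cause gradient errors that persist near the solution. **2.** Subtracting a linearized objective removes these errors, but the sampled correction is nonconvex. **3.** The minimizer of a sampled model can overfit the sampled losses. Our method, *PEW-SRM* (proximal exponential weights), uses the sparsity of the solution to control this overfitting. **Our contributions** are the following.

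**1.** For $s$-sparse solutions, PEW-SRM needs $\tilde{\mathcal O}((n+\sqrt{ns\kappa_\sigma\kappa})\ln(1/\varepsilon))$ queries, uniformly in $\nu\ge0$ (Theorem 1). Nothing is assumed about ties or gaps between losses. If $n$ exceeds $s\kappa_\sigma\kappa\ln d$ by a polynomial factor, then $\mathcal O(n)$ queries give inverse-polynomial accuracy.

**2.** Theorem 1 holds in every norm. For the $\ell_\infty$ norm we prove a matching lower bound against randomized adaptive methods (Theorem 2).

**3.** In the Euclidean norm, the complexity of smooth ERM does not depend on $s$. We prove that the complexity of CVaR does, for every method that selects samples without looking at the answers (Theorem 3). This makes the threshold $n\approx s\kappa_\sigma\kappa$ sharp (Corollary 1).

Table 1: Query complexities, omitting logarithmic factors other than $\ln(1/\varepsilon)$. $G$ is the Lipschitz constant of the losses. Earlier bounds assume Euclidean strong convexity and are shown for the $\chi^2$ divergence. For SOREL, $\varepsilon$ bounds the squared distance.

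| Method | DSR | NDR | Queries |
|---|---|---|---|
| PROSPECT | $\nu\gtrsim G^2/\mu$ | None | $(n+\kappa_\sigma\kappa)\ln(1/\varepsilon)$ |
| DRAGO | $\nu>0$ | Constraint set | $(n+\kappa_\sigma\kappa+nG/\sqrt{\mu\nu})\ln(1/\varepsilon)$ |
| SOREL | $\nu=0$ | Strongly convex | $nG/(\mu\sqrt\varepsilon)+\kappa$ |
| PSG-SRM (claimed, large $n$) | $\nu>0$ | Convex | $n\ln(1/\varepsilon)$ |
| Accelerated prox-linear | $\nu\ge0$ | Strongly convex | $n\sqrt\kappa\ln(1/\varepsilon)$ |
| **PEW-SRM (Theorem 1)** | $\nu\ge0$ | Convex, $s$-sparse solution | $(n+\sqrt{ns\kappa_\sigma\kappa})\ln(1/\varepsilon)$ |

## 2 Preliminaries and Related Works

### 2.1 Assumptions and Query Model

Fix any norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$.

- **(A1)** Each $\ell_i$ is convex, and $\|\nabla\ell_i(w)-\nabla\ell_i(w')\|_*\le L\|w-w'\|$ for all $w,w'$. The function $g$ is proper, lower semicontinuous, and convex.
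- **(A2)** $F$ has a minimizer $w^*$ with value $F^*$, and $F(w)-F^*\ge\frac\mu2\|w-w^*\|^2$ for all $w$. We set $\kappa:=L/\mu$, enlarging $L$ if necessary so that $\kappa\ge1$.
- **(A3)** $w^*$ lies in one of $K$ known affine subspaces $V_1,\dots,V_K$, each of dimension at most $s$, where $s\ge1$.

Strong convexity of $g$, or of all the losses, implies (A2). An $s$-sparse solution satisfies (A3) with $K=\binom ds$, and group-sparse or piecewise constant solutions are covered similarly. Every problem satisfies (A3) with $K=1$ and $s=d$.

A **query** $(i,w)$ returns $\ell_i(w)$ and $\nabla\ell_i(w)$, and a **pass** is $n$ queries. A method knows $\mathcal R$, $g$, the constants and subspaces above, a starting point $w^{(0)}$, and a bound $\Delta_0\ge F(w^{(0)})-F^*$. It is **index-oblivious** if it generates its sequence of indices without using the answers. Its query points may still be fully adaptive. Uniform sampling, reshuffling, and full passes are index-oblivious, as are all methods in Table 1.

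### 2.2 Bias and Variance Reduction

LSVRG (Mehta et al., 2023), PROSPECT, and PSG-SRM compute the weights $q$ from stale losses. The resulting bias is controlled through the Lipschitz constant of $\nabla\mathcal R$, which scales as $1/\nu$. The proof of Lemma 2 in the PSG-SRM paper identifies these stale weights with the current ones. We therefore list its rate as a claim and do not use it. Xiao et al. (2026) approach sparse SRM with a semismooth Newton augmented Lagrangian method.

For smooth Euclidean ERM, the optimal complexity is $n+\sqrt{n\kappa}$ up to logarithms (Woodworth & Srebro, 2016; Allen-Zhu, 2017). Hannah et al. (2018) gain a further factor $\ln(n/\kappa)$ when $n\gg\kappa$.

### 2.3 Prox-linear Approach

Linearizing the losses while keeping $\mathcal R$ exact gives rates that do not depend on $\nu$, at the price of one pass per step (Nesterov, 2018, Section 2.3; Drusvyatskiy & Paquette, 2019). Carmon et al. (2021; 2024) reduce the number of passes for the maximum loss and show that it must remain polynomial. The variance-reduced prox-linear methods of Zhang & Xiao (2022) treat an outer function of an average of maps, whereas $\mathcal R$ depends on the losses individually.

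We borrow several ideas. The hinge representation of risks is due to Rockafellar & Uryasev (2000), and Lemma 1 is a penalized form of the representation of Pichler (2015). Our query point uses the negative momentum of Allen-Zhu (2017) and Zhou et al. (2018). Exponential weights over sparse candidates appear in Rigollet & Tsybakov (2011), and second-order regret bounds in Cesa-Bianchi et al. (2007). Our lower bounds hide the links of a chain among the losses, as in Carmon et al. (2021), and use secret sharing by random linear codes (Chen et al., 2007).

## 3 Methodology

PEW-SRM runs in stages. A stage receives a point $w_0$ and a bound $\Delta\ge F(w_0)-F^*$, and reduces this bound by a fixed factor.

### 3.1 Separable Majorants of $\mathcal R$

The risk $\mathcal R$ couples all samples. The first lemma expresses it as an infimum of averages.

**Lemma 1.** *For any $l^0\in\mathbb R^n$ and $\delta>0$, there is a convex, nondecreasing, $\kappa_\sigma$-Lipschitz function $\psi:\mathbb R\to\mathbb R$ such that*

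$$\mathcal R(l)\le\frac1n\sum_i\psi(l_i)\ \text{ for all }l,\qquad \frac1n\sum_i\psi(l_i^0)\le\mathcal R(l^0)+\delta.$$

See Appendix A.1 for the proof. Such a function is essentially a mixture of hinges $(\cdot-c)_+$, so we search over distributions on pairs of a parameter $u$ and a threshold $c$.

Fix a precision $\theta\in(0,1]$ and let $r:=\sqrt{2\Delta/\mu}$. Let $a_i^0$ be the tangent affine function of $\ell_i$ at $w_0$, and define the compact convex sets

$$\mathcal K_j:=\{u\in V_j:\ \|u-w_0\|\le r,\ \mathcal R(a^0(u))+g(u)\le F(w_0)\}.\tag{2}$$

For each nonempty $\mathcal K_j$, John's theorem gives a point $o_j$ and a centered ellipsoid $\mathcal E_j$ with $o_j+\mathcal E_j\subseteq\mathcal K_j\subseteq o_j+s\mathcal E_j$. Take a maximal subset of $\mathcal K_j$ whose points are more than $\theta/(2\kappa)$ apart in the norm with unit ball $\mathcal E_j$. Let $\mathcal U$ be the union of these subsets, and put

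$$\mathcal X:=\{(u,\ a_i^0(u)+t\theta\Delta/\kappa_\sigma):\ u\in\mathcal U,\ i\in[n],\ t\in\mathbb Z,\ 0\le t\le\kappa_\sigma\kappa/\theta\}.$$

For a distribution $\rho$ on $\mathcal X$ and a map $m:\mathcal U\to\mathbb R^n$, define

$$\Phi(\rho;m):=B(\rho)+\frac{\kappa_\sigma}n\sum_i\mathbb E_{(u,c)\sim\rho}(m_i(u)-c)_+,$$

$$B(\rho):=\sup_{m':\,\mathcal U\to\mathbb R^n}\mathbb E_{(u,c)\sim\rho}\Big[g(u)+\mathcal R(m'(u))-\frac{\kappa_\sigma}n\sum_i(m'_i(u)-c)_+\Big].$$

The function $B$ is closed and convex, may equal $+\infty$, and requires no queries. The function $\Phi$ is nondecreasing in $m$, and by definition

$$\Phi(\rho;m)\ge\mathbb E_\rho[g(u)+\mathcal R(m(u))].\tag{3}$$

**Lemma 2.** *We have $|\mathcal X|\le K(5s\kappa/\theta)^s\cdot2n\kappa_\sigma\kappa/\theta$. Moreover, some distribution $\rho^*$ on $\mathcal X$ satisfies $\Phi(\rho^*;\ell)\le F^*+3\theta\Delta$.*

See Appendix A.2 for the proof. The net follows the shape of the sublevel sets (2), which is why its size does not depend on $G$.

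### 3.2 Proximal Exponential Weights for Spectral Risk Minimization

Algorithm 1 alternates between two updates. An entropic proximal step handles the linearized objective exactly. A multiplicative step then corrects the linearization using one sample.

---

**Algorithm 1:** One stage of PEW-SRM

**Require:** $w_0$ with a full pass at $w_0$, a bound $\Delta$, and parameters $\theta,\gamma>0$ and $T\in\mathbb N$.

1. Build $\mathcal X$, let $\pi$ be uniform on it, and set $\eta=1/(32\gamma\kappa_\sigma\kappa\Delta)$.
2. For $k=0,\dots,T-1$:
   1. Let $a=(a_1,\dots,a_n)$ be the tangents of the losses at $w_k$.
   2. Repeat $n$ times:
      - Proximal step: $\rho=\operatorname{argmin}_{\rho'}\{\eta\Phi(\rho';a)+\mathrm{KL}(\rho'\|\pi)\}$.
      - Set $\bar u=\mathbb E_\rho[u]$ and $z=(w_k+\gamma\bar u)/(1+\gamma)$.
      - Draw $i\sim\mathrm{Unif}([n])$ and query $(i,z)$. Let $b_i$ be the tangent of $\ell_i$ at $z$, and let $D_i=\ell_i(w_k)-b_i(w_k)$.
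      - Set $Y_i(u,c)=\kappa_\sigma\big(b_i(u)-D_i/(2\gamma)-\max\{a_i(u),c\}\big)_+$.
      - Correction step: $\pi\propto\rho\,e^{-\eta Y_i}$.
   3. Let $w_{k+1}$ be the average of these $n$ points $z$, and make a full pass at $w_{k+1}$.

**Ensure:** the point $\hat w\in\{w_1,\dots,w_T\}$ with the smallest value of $F$.

---

The shift by $D_i/(2\gamma)$ is the variance reduction mechanism. To describe it, define

$$Y_i^+:=\kappa_\sigma\big(b_i(u)-\max\{a_i(u),c\}\big)_+,\qquad Y_i^-:=\kappa_\sigma\big(b_i(u)-D_i/\gamma-\max\{a_i(u),c\}\big)_+.$$

**Lemma 3** (Variance Control). *At every point of $\mathcal X$,*

$$0\le\eta Y_i\le1,\qquad Y_i^-\le Y_i-\eta Y_i^2,\qquad Y_i+\eta Y_i^2\le Y_i^+.$$

See Appendix A.3 for the proof. The correction $Y_i^+$ still gives a lower model of the loss, and $Y_i^-$ is still large enough to certify descent at $z$. The second moment fits between the two for each hinge separately, so no continuity of the weights $q$ is needed.

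**Lemma 4** (Descent Property of PEW-SRM). *For any $p\in(0,1)$, with probability at least $1-p$,*

$$F(\hat w)-F^*\le3\theta\Delta+\frac{1+32\gamma^2\kappa_\sigma\kappa\ln(|\mathcal X|/p)/n}{1+\gamma T}\,\Delta.$$

See Appendix A.4 for the proof.

### 3.3 Convergence Analysis and Computational Cost

**Theorem 1** (Convergence Theorem). *Assume (A1)–(A3), and let $\sigma$, $\mathfrak f$, and $\nu\ge0$ be arbitrary. For $0<\varepsilon\le\Delta_0/2$ and $p\in(0,1)$, set*

$$J=\lceil\log_2(\Delta_0/\varepsilon)\rceil,\qquad h=\ln(KJ/p)+(s+3)\ln(105sn\kappa),$$

$$\gamma=\sqrt{\frac n{32\kappa_\sigma\kappa h}},\qquad T=\lceil5/\gamma\rceil,\qquad\theta=\frac1{21\sqrt n}.$$

*Starting from $(w^{(0)},\Delta_0)$, run Algorithm 1 and replace $(w_0,\Delta)$ by $(\hat w,\,3\Delta/(1+\gamma T))$ until $\Delta\le\varepsilon$. With probability at least $1-p$, the output satisfies $F(w)-F^*\le\varepsilon$. The number of queries is*

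$$\mathcal O\Bigg(n+\frac{n\ln(\Delta_0/\varepsilon)}{\ln\big(1+\sqrt{n/(\kappa_\sigma\kappa h)}\big)}\Bigg)\ \le\ \mathcal O\Big(\big(n+\sqrt{nh\kappa_\sigma\kappa}\big)\ln\frac{\Delta_0}\varepsilon\Big).\tag{4}$$

See Appendix A.5 for the proof. For an $s$-sparse solution, $h=\mathcal O(s\ln(dn\kappa)+\ln(J/p))$. Hence $\mathcal O(\ln(\Delta_0/\varepsilon))$ passes suffice once $n\ge\kappa_\sigma\kappa h$, with or without the DSR. The first bound in (4) is the ERM bound of Section 2.2, including its logarithmic gain, with $\kappa$ replaced by $\kappa_\sigma\kappa h$.

Algorithm 1 stores up to $e^h$ weights, so it is not a practical solver. The enumeration can be avoided at the price of a larger threshold on $n$, polynomial in the full dimension.

**Proposition 1.** *Under (A1) and (A2), accuracy $\varepsilon$ can be reached with probability $1-p$ using $nJ+\mathrm{poly}(d,\kappa_\sigma\kappa,J,1/p)$ queries, for every $\nu\ge0$. The remaining work consists of $J$ ellipsoidal roundings of explicit convex subsets of $\mathbb R^d$, and polynomially many projections onto these sets, sorts, and evaluations of $\mathcal R$ and $g$.*

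See Appendix A.6 for the proof.

## 4 Lower Bounds

In this section $d=n^4$, the solution is $s$-sparse, $\Delta_0=L$, and $\varepsilon=\mu/10$. Thus $\Delta_0/\varepsilon=10\kappa$. The function $\mathfrak f$ and the cost $\nu\ge0$ are arbitrary, and a method must succeed with probability at least $1/2$ on every instance. Let

$$\Lambda:=s\kappa_\sigma\kappa/n,$$

so that Theorem 1 uses $\tilde{\mathcal O}(1+\sqrt\Lambda)$ passes.

### 4.1 Optimality over Norms

**Theorem 2.** *Let the norm be $\ell_\infty$. Suppose that $s\le n/2$, $\sigma_{n-s+1}\ge\sigma_n/2$, and $256\le\Lambda\le s^2$. Then every randomized method whose query points lie in $\operatorname{dom}g$ needs $\Omega(n\sqrt\Lambda)=\Omega(\sqrt{ns\kappa_\sigma\kappa})$ queries.*

See Appendix A.7 for the proof. Algorithm 1 queries only points of $\operatorname{dom}g$. The condition on $\sigma$ holds for fixed-level CVaR, extremiles, and exponential spectra whenever $s/n$ is below a constant.

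### 4.2 A Phase Transition in the Euclidean Norm

Theorem 2 also covers the uniform spectrum, so it reflects the difficulty of the norm. The next result isolates a difficulty caused by the spectral risk.

**Theorem 3.** *There is a constant $c>0$ with the following property. Let the norm be Euclidean, and let $\sigma$ be the CVaR spectrum of the $k$ largest losses, with $s\le k\le n/2$. For every integer $T$ with*

$$1\le T\le c\min\big\{\Lambda^{1/3},\ \sqrt{s/\ln n},\ n/s\big\},$$

*every index-oblivious method needs $\Omega(nT)$ queries. This holds for arbitrary query points, even if $g$ is $\mu$-strongly convex.*

See Appendix A.8 for the proof. The instance has $T$ levels, and each level distributes the key to the next among many losses. A sparse candidate can fit the few losses already seen, so the key stays hidden for a constant fraction of a pass.

Theorems 1 and 3 together give the following.

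**Corollary 1.** *Take the Euclidean norm, $k=\lfloor n/2\rfloor$, $s=\lceil n^a\rceil$, and $\kappa=n^b$, with fixed $0<a<1$ and $b>0$. The query complexity of index-oblivious methods is $\mathcal O(n)$ if $a+b<1$, and at least $n^{1+\Omega(1)}$ if $a+b>1$.*

By comparison, smooth strongly convex ERM needs only $\tilde{\mathcal O}(n)$ queries for all $b\le1$, whatever the value of $a$.

## 5 Conclusion and Discussion

Doubly-regularized SRM can be solved in logarithmically many passes without any DSR once $n$ exceeds $s\kappa_\sigma\kappa$ by a logarithmic factor. An NDR that makes the solution sparse lowers this threshold from the dimension to the sparsity. Our query bound is optimal over norms, and the threshold is sharp for Euclidean CVaR under the sampling schemes of existing solvers.

Several questions remain. Below the threshold, the Euclidean number of passes lies between $\Lambda^{1/3}$ and $\Lambda^{1/2}$ in the range of Theorem 3, and that theorem does not cover adaptive choices of indices. Both lower bounds use polytope constraints as the NDR, so the $\ell_1$ penalty itself could be easier. Finally, we do not know whether the dependence on $s$ in (4) is attainable in polynomial time.

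## A Theoretical Details

We use throughout that $\mathcal R$ is convex, nondecreasing in each coordinate, and satisfies $\mathcal R(l+t1_n)=\mathcal R(l)+t$.

### A.1 Proof of Lemma 1

*Proof.* Define

$$\omega^*(x):=\max_{0\le t\le\sigma_n}\Big\{tx-\frac\nu n\mathfrak f(nt)\Big\},\qquad S(y):=\max_{q\in\mathcal P(\sigma)}q^\top y=\sum_i\sigma_iy_{(i)},$$

where $y_{(1)}\le\dots\le y_{(n)}$. The quantity $\inf_y\{S(y)-q^\top y\}$ is $0$ for $q\in\mathcal P(\sigma)$ and $-\infty$ otherwise. Sion's minimax theorem on the box $[0,\sigma_n]^n$ therefore gives

$$\mathcal R(l)=\inf_y\Big\{S(y)+\sum_i\omega^*(l_i-y_i)\Big\}.\tag{5}$$

Let $y^0$ be $\delta$-optimal in (5) for $l=l^0$. Set $\alpha_1=0$ and $\alpha_{i+1}=\alpha_i+(\sigma_{i+1}-\sigma_i)y^0_{(i)}$, and let $\chi(t):=\max_i\{\sigma_it-\alpha_i\}$. Piece $i+1$ minus piece $i$ equals $(\sigma_{i+1}-\sigma_i)(t-y^0_{(i)})$, so piece $j$ is maximal at $t=y^0_{(j)}$. Hence

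$$S(y)\le\sum_i\chi(y_i)+\sum_i\alpha_i\quad\text{for all }y,\text{ with equality at }y^0.$$

Put $\psi(x):=\sum_i\alpha_i+n\inf_t\{\chi(t)+\omega^*(x-t)\}$. Both inequalities of the lemma follow from (5), and the first shows that $\psi$ is finite. As an infimal convolution, $\psi$ is convex. It is nondecreasing and $n\sigma_n$-Lipschitz because $\omega^*$ is nondecreasing and $\sigma_n$-Lipschitz. $\square$

### A.2 Proof of Lemma 2

*Proof.* Let $\beta=\theta/(2\kappa)$ and $\delta=\theta\Delta$. By comparing volumes, each $\mathcal K_j$ contributes at most $(1+2s/\beta)^s\le(5s\kappa/\theta)^s$ points to $\mathcal U$. Each point has at most $2n\kappa_\sigma\kappa/\theta$ thresholds. This bounds $|\mathcal X|$.

For $\|u-w_0\|\le r$, (A1) gives

$$0\le\ell_i(u)-a^0_i(u)\le Lr^2/2=\kappa\Delta.\tag{6}$$

Thus $F\le F(w_0)+\kappa\Delta\le F^*+2\kappa\Delta$ on every $\mathcal K_j$. By (A2), (A3), and $a^0\le\ell$, some $\mathcal K_j$ contains $w^*$. That set also contains $(1-\beta)w^*+\beta o_j$, so maximality of the net gives

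$$u^*\in\mathcal U\cap\big((1-\beta)w^*+\beta(o_j+\mathcal E_j)\big).$$

By convexity, $F(u^*)\le F^*+2\beta\kappa\Delta=F^*+\delta$.

Take $\psi$ from Lemma 1 with $l^0=\ell(u^*)$. Let $\tilde\psi$ interpolate $\psi$ linearly between the thresholds attached to $u^*$, with slope $0$ to their left and slope $\kappa_\sigma$ to their right. Then $\tilde\psi\ge\psi$. The difference $\tilde\psi-\psi$ is $\kappa_\sigma$-Lipschitz and vanishes at the thresholds. By (6), each $\ell_i(u^*)$ is within $\delta/\kappa_\sigma$ of a threshold, so $\tilde\psi(\ell_i(u^*))\le\psi(\ell_i(u^*))+\delta$.

The slope of $\tilde\psi$ increases from $0$ to $\kappa_\sigma$. Hence $\tilde\psi(x)=\alpha+\kappa_\sigma\mathbb E(x-c)_+$ for a constant $\alpha$ and a random threshold $c$. Let $\rho^*$ be the law of $(u^*,c)$. Since $\mathcal R(l)\le\frac1n\sum_i\tilde\psi(l_i)$ for every $l$, we have $B(\rho^*)\le g(u^*)+\alpha$. Therefore

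$$\Phi(\rho^*;\ell)\le g(u^*)+\frac1n\sum_i\tilde\psi(\ell_i(u^*))\le F(u^*)+2\delta\le F^*+3\delta.\qquad\square$$

### A.3 Proof of Lemma 3

*Proof.* All candidates, query points, and points $w_k$ lie within distance $r$ of $w_0$, so $\|u-w_k\|\le2r$. The function $\ell_i-b_i$ is nonnegative and $L$-smooth, and equals $D_i$ at $w_k$. Minimizing its quadratic upper bound at $w_k$ gives

$$\|\nabla\ell_i(w_k)-\nabla\ell_i(z)\|_*^2\le2LD_i.$$

The affine function $b_i-a_i$ equals $-D_i\le0$ at $w_k$. Thus

$$b_i(u)-a_i(u)\le2r\sqrt{2LD_i}=4\sqrt{\kappa\Delta D_i}.$$

It follows that $Y_i\le\kappa_\sigma(4\sqrt{\kappa\Delta D_i}-D_i/(2\gamma))_+\le8\gamma\kappa_\sigma\kappa\Delta$, so $\eta Y_i\le1/4$. It also follows that

$$\eta Y_i^2\le16\eta\kappa_\sigma^2\kappa\Delta D_i=\kappa_\sigma D_i/(2\gamma)=:e_i.$$

If $Y_i>0$, then $Y_i^+=Y_i+e_i$ and $Y_i^-=(Y_i-e_i)_+$, which gives both claims. If $Y_i=0$, then $Y_i^-=0\le Y_i^+$. $\square$

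### A.4 Proof of Lemma 4

*Proof.* Index the $nT$ inner steps by $t$. Step $t$ starts from $\pi_t$, computes $\rho_t$, $\bar u_t$, and $z_t$, draws $i_t$, and produces $\pi_{t+1}$. For the analysis, define $b_i$, $D_i$, and $Y_i^\pm$ at $z_t$ for all $i$, and put

$$P_t:=\frac1n\sum_i\mathbb E_{\rho_t}Y_i^-,\qquad P_t^*:=\frac1n\sum_i\mathbb E_{\rho^*}Y_i^+.$$

These quantities are determined before $i_t$ is drawn.

*Comparison with $F$.* For real numbers,

$$(a-c)_++(b-\max\{a,c\})_+=(\max\{a,b\}-c)_+.$$

Both tangents lie below the loss, so Lemma 2 gives

$$\Phi(\rho^*;a)+P_t^*=\Phi(\rho^*;\max\{a,b\})\le F^*+3\theta\Delta.\tag{7}$$

Similarly, with $D=(D_1,\dots,D_n)$, inequality (3) and Jensen's inequality give

$$\Phi(\rho_t;a)+P_t\ge\Phi(\rho_t;b-D/\gamma)\ge g(\bar u_t)+\mathcal R(b(\bar u_t)-D/\gamma).$$

Since $b_i$ is affine and $b_i(z_t)=\ell_i(z_t)$,

$$(1+\gamma)\ell_i(z_t)=b_i(w_k)+\gamma b_i(\bar u_t)=\ell_i(w_k)+\gamma\big(b_i(\bar u_t)-D_i/\gamma\big).$$

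Convexity of $\mathcal R$ and $g$ now yields

$$(1+\gamma)F(z_t)\le F(w_k)+\gamma\big(\Phi(\rho_t;a)+P_t\big).\tag{8}$$

*The proximal step.* Suppose that $\mathrm{KL}(\rho^*\|\pi_t)<\infty$. Optimality of $\rho_t$ along the segment toward $\rho^*$ gives

$$\eta\big(\Phi(\rho_t;a)-\Phi(\rho^*;a)\big)\le\sum_{x\in\mathcal X}(\rho^*(x)-\rho_t(x))\ln\frac{\rho_t(x)}{\pi_t(x)}\le\mathrm{KL}(\rho^*\|\pi_t)-\mathrm{KL}(\rho^*\|\rho_t).\tag{9}$$

In particular $\mathrm{KL}(\rho^*\|\rho_t)<\infty$, since otherwise the directional derivative would be $-\infty$. By induction, (9) holds at every step.

*The correction step.* Write $Y=Y_{i_t}$ and

$$\xi_t:=\mathrm{KL}(\rho^*\|\pi_{t+1})-\mathrm{KL}(\rho^*\|\rho_t)=\eta\,\mathbb E_{\rho^*}Y+\ln\mathbb E_{\rho_t}e^{-\eta Y}.$$

We have $e^y\le1+y+y^2$ for $|y|\le1$, and $(Y(x)-Y(x'))^2\le Y(x)^2+Y(x')^2$. With Jensen's inequality and Lemma 3, these give

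$$e^{\xi_t}\le\mathbb E_{x\sim\rho^*,\,x'\sim\rho_t}\,e^{\eta(Y(x)-Y(x'))}\le1+\eta\big(\mathbb E_{\rho^*}Y^+_{i_t}-\mathbb E_{\rho_t}Y^-_{i_t}\big).$$

The conditional expectation of $e^{\xi_t}$ is therefore at most $e^{\eta(P_t^*-P_t)}$. By Markov's inequality, with probability at least $1-p$,

$$\sum_t\xi_t\le\eta\sum_t(P^*_t-P_t)+\ln(1/p).$$

*Summation.* On this event, sum (9) over $t$. The initial divergence is at most $\ln|\mathcal X|$, so (7) gives

$$\sum_t\big(\Phi(\rho_t;a)+P_t-F^*-3\theta\Delta\big)\le\frac{\ln(|\mathcal X|/p)}\eta.$$

Let $e_k=F(w_k)-F^*-3\theta\Delta$. By (8) and convexity of $F$,

$$\sum_{k=0}^{T-1}\big((1+\gamma)e_{k+1}-e_k\big)\le\frac{\gamma\ln(|\mathcal X|/p)}{\eta n}.$$

The left side equals $e_T-e_0+\gamma\sum_{k=1}^Te_k$, which is at least $(1+\gamma T)\min_{1\le k\le T}e_k-\Delta$. Substituting $\eta$ proves the lemma. $\square$

### A.5 Proof of Theorem 1

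*Proof.* Lemma 2 and $\kappa_\sigma\le n$ give $\ln(|\mathcal X|J/p)\le h$. Also $6\le1+\gamma T\le6+\gamma\le7\sqrt n$, so $3\theta\le1/(1+\gamma T)$. By Lemma 4, a stage with a valid input has, with probability at least $1-p/J$, an output gap of at most

$$3\Delta/(1+\gamma T)\le\Delta/2.$$

There are at most $J$ stages, so all succeed with probability at least $1-p$. If a step is undefined after a failed stage, the method stops.

Each stage uses $2nT$ queries. If $\gamma\le5$, then $T\le10/\gamma\le10/\ln(1+\gamma)$. If $\gamma>5$, then $T=1$ and there are $\mathcal O(1+\ln(\Delta_0/\varepsilon)/\ln(1+\gamma))$ stages. This proves the first bound in (4). The second follows from $1/\ln(1+x)\le1+1/x$. $\square$

### A.6 Proof of Proposition 1

*Proof.* We halve $\Delta$ with probability $1-p/J$, using one pass at $w_0$ and $N^2$ further queries. Let $\mathcal K$ be the set (2) with $V_j=\mathbb R^d$.

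*Estimating $F$.* For $u\in\mathcal K$, write $\ell(u)=a+y$ with $a=a^0(u)$. By (6), $y\in[0,\kappa\Delta]^n$. If $N>n$, evaluate $F(u)$ exactly. Otherwise sort the indices by $a_i$ and cut them into $N$ consecutive blocks of size at most $2n/N$. Query one uniform index in each block and copy its value of $y$ to the whole block. This gives a vector $\hat y$ and an estimate $\hat F(u)=\mathcal R(a+\hat y)+g(u)$.

For any $\psi$ as in Lemma 1, the right derivatives $\psi'(a_i+t)$ are nondecreasing in $i$ and lie in $[0,\kappa_\sigma]$. Apply Lemma 1 at $a+y$ and at $a+\hat y$, let $\delta\to0$, and sum by parts:

$$|\hat F(u)-F(u)|\le\kappa_\sigma\int_0^{\kappa\Delta}\max_j\Big|\frac1n\sum_{i\ge j}\big(\mathbf 1[\hat y_i>t]-\mathbf 1[y_i>t]\big)\Big|\,dt.$$

Whole blocks contribute independent centered terms of variance at most $1/N^2$, and a partial block contributes at most $2/N$. Doob's inequality gives $\mathbb E|\hat F(u)-F(u)|\le4\kappa_\sigma\kappa\Delta/\sqrt N$.

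*Minimizing $F$.* We follow Flaxman et al. (2005). Choose coordinates on the affine hull of $\mathcal K$, of dimension $d'\le d$, in which $2\mathbb B\subseteq\mathcal K\subseteq\varrho\mathbb B$. Here $\mathbb B$ is the Euclidean unit ball and $\varrho=\mathrm{poly}(d)$. For $\beta\in(0,1)$ and $\xi$ uniform in $\mathbb B$, the convex function $F_\beta(x)=\mathbb EF((1-\beta)x+\beta\xi)$ satisfies

$$F((1-\beta)x)\le F_\beta(x),\qquad F_\beta(w^*)\le F^*+2\beta\kappa\Delta.$$

For $\xi$ uniform on the unit sphere, the vector

$$\frac{(1-\beta)d'}\beta\big(\hat F((1-\beta)x+\beta\xi)-F(w_0)\big)\xi$$

has norm at most $3d\kappa\Delta/\beta$. By the divergence theorem, it estimates $\nabla F_\beta(x)$ with bias at most $4d\kappa_\sigma\kappa\Delta/(\beta\sqrt N)$. After $N$ steps of projected stochastic gradient descent on $\mathcal K$, the average iterate $\bar x$ satisfies

$$\mathbb EF((1-\beta)\bar x)-F^*\le2\beta\kappa\Delta+\mathcal O\big(\varrho d\kappa_\sigma\kappa\Delta/(\beta\sqrt N)\big).$$

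Polynomial choices of $1/\beta$ and $N$ make this at most $p\Delta/(2J)$. Markov's inequality completes the proof. $\square$

### A.7 Proof of Theorem 2

Both lower bounds use three observations.

- Multiplying $\ell$ and $g$ by a constant is equivalent to dividing $\nu$ by it, and leaves $\kappa$ unchanged. It therefore suffices to treat all sufficiently small $\nu\ge0$.
- As $\nu\to0$, the maximizers $q$ in (1) approach the set of maximizers for $\nu=0$. For any maximizer $q$ at $\ell(w)$, the vector $\sum_iq_i\nabla\ell_i(w)$ is a subgradient of $\mathcal R\circ\ell$ at $w$.
- By (A2), a point of accuracy $\mu/10$ is at distance less than $1/2$ from $w^*$.

*Proof.* *The instance.* Let

$$T=\lfloor\sqrt\Lambda/16\rfloor,\qquad m=\lfloor s/T\rfloor,\qquad s'=mT\ge s/2,\qquad\tau=1/(4T).$$

Take a field $\mathbb F$ of size $Q\in[n^3,2n^3]$ and a Reed–Solomon code over $\mathbb F$ of length $s'$ and dimension $\lceil s'/2\rceil$. Index its positions by $(e,j)\in[m]\times[T]$. Distinct codewords differ in at least $s'/2$ positions. Any $\lceil s'/2\rceil$ symbols of a uniform codeword are independent and uniform.

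The vector $w$ has one block in $\mathbb R^{\mathbb F}$ for each position. For a codeword $v$, let $w^v$ have the unit vector of the symbol $v_{e,j}$ in block $(e,j)$. Let $g$ be the indicator of the convex hull of all $w^v$. Unused coordinates are fixed to zero.

Draw $v$ uniformly, let $x_{e,j}$ be the coordinate $v_{e,j}$ of block $(e,j)$, and put $x_{e,0}=1$. Define the *links*

$$\ell_{e,j}(w)=\lambda_j\big(x_{e,j-1}-(1-2\tau)x_{e,j}-\tau\big)_+^2,\qquad\lambda_j=(T+1-j)/T.$$

Assign the links to uniformly random distinct indices, and let all other losses be zero. Every loss is convex and $8$-smooth in $\ell_\infty$. The losses lie in $[0,1]$ on $\operatorname{dom}g$, so any fixed starting point there has gap at most $1$.

*Growth.* At $w^v$, link $(e,j)$ has value $\lambda_j\tau^2>0$. Every maximizer $q$ has $q_{e,j}\ge q_{e,j+1}$, since otherwise swapping the two weights would increase the objective. For small $\nu$, it also has $q_{e,j}\ge\sigma_n/4$. Let $\xi$ be the corresponding subgradient. For $v'\ne v$, with $\lambda_{T+1}q_{e,T+1}:=0$,

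$$\langle\xi,w^{v'}-w^v\rangle=2\tau\sum_{(e,j):\,v'_{e,j}\ne v_{e,j}}\big((1-2\tau)\lambda_jq_{e,j}-\lambda_{j+1}q_{e,j+1}\big)\ge\frac{s'\sigma_n}{32T^2}=:\frac\mu2,$$

because each summand is at least $q_{e,j}/(2T)$. If $w$ is a mixture of vertices with total weight $t$ away from $w^v$, then $\|w-w^v\|_\infty\le t\le1$ and $F(w)-F(w^v)\ge\mu t/2$. Thus (A2) holds with $w^*=w^v$, and $8/\mu\le256T^2/(s\sigma_n)\le\kappa$.

*An idealized oracle.* Consider $N\le nT/800$ queries. In each chain $e$, call the first link not yet found the *next* link. When a next link $(e,j)$ is queried, the idealized oracle declares it found and reveals $v_{e,j}$. It answers correctly for found links and returns zero for all other indices.

Call a link *quick* if it is found within $n/100$ queries after becoming next. Fix the method's randomness, the codeword, and the indices of all other links. The index of the remaining link is uniform among at least $n/2$ possibilities, and the run does not depend on it until it is found. So the link is quick with probability at most $1/50$.

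By Markov's inequality, fewer than $s'/4$ links are quick, except with probability $2/25$. Each chain has at most $100N/n\le T/8$ found links that are not quick. Outside that exceptional event, fewer than $s'/2$ symbols are revealed.

While fewer than $s'/2$ symbols are revealed, every other symbol is conditionally uniform. The true and idealized answers differ only if the queried link $(e,j)$ has $v_{e,j-1}$ unrevealed and $x_{e,j-1}>\tau$. Each block of a point in $\operatorname{dom}g$ is a probability vector, so this has probability at most $1/(\tau Q)$ per query. A successful output identifies every symbol. The success probability is therefore at most

$$\frac2{25}+\frac{4TN}Q+\frac1Q<\frac12.\qquad\square$$

### A.8 Proof of Theorem 3

*Proof.* Let $m=\lfloor s/(2T)\rfloor$, $\tau=1/(150T)$, $M=6/\tau$, and $b=\lceil3\log_2n\rceil$. Call the elements of $\mathcal V=\mathbb F_2^b$ *keys*. For small $c$, the hypotheses give

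$$m\ge s/(4T),\qquad\tau m>2b,\qquad2mMT\le n/2,\qquad mT\le k.$$

*Two codes.* First, there is a map $\operatorname{col}:\mathcal V\to[M]^m$ under which distinct keys agree in at most $\tau m$ positions. Indeed, for a random map, a given pair fails with probability at most $(\mathrm e/6)^{\tau m}<2^{-2b}$.

Second, there are matrices $A_1\in\mathbb F_2^{m\times b}$ and $A_2\in\mathbb F_2^{m\times\lceil m/3\rceil}$ with two properties:

1. $A_1v+A_2y$ has weight greater than $m/20$ whenever $(v,y)\ne0$.
2. Any set of at most $m/20$ rows of $A_2$ is linearly independent.

At most $2^{0.29m}$ vectors have weight at most $m/20$, and $b\le m/3$. Hence random matrices fail with probability at most $3\cdot2^{-0.04m}<1$. By property 2, if $y$ is uniform, then any set of at most $m/20$ bits of $A_1v+A_2y$ is independent of $v$.

*The instance.* A *path* is a sequence $P=(v_1,y_1,\dots,v_T,y_T)$, with $v_0=0$. A *label of level $j$* is an element of $\{j\}\times[m]\times\{0,1\}\times[M]$. A path marks $m$ labels at each level:

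$$C_j=\big\{\big(j,\ e,\ (A_1v_j+A_2y_j)_e,\ \operatorname{col}(v_{j-1})_e\big):\ e\in[m]\big\}.$$

Write $w=(x_0,\dots,x_T,\zeta)$, where $x_j\in\mathbb R^{\mathcal V}$ and $\zeta$ has one coordinate per label. In the vertex $w^P$, the block $x_j$ is the unit vector of $v_j$, and $\zeta$ equals $m^{-1/2}$ on marked labels and zero elsewhere. All vertices are $s$-sparse and have the same norm, and their squared distances are at most $4T$. Let $g$ be $\frac\mu2\|w\|_2^2$ plus the indicator of their convex hull, with $\mu=m/(100kT)$.

Draw $P$ uniformly and let $\phi(t)=\max_{0\le t'\le1}\{tt'-\tau t'^2/2\}$. For a label $i$ of level $j$, put

$$\ell_i(w)=\phi\big(\operatorname{dist}(x_{j-1},\mathcal B_i)\big)-(1-2\tau)\sqrt m\,\zeta_i.$$

If $i\notin C_j$, then $\mathcal B_i$ is the unit ball. If $i\in C_j$, it is the part of the unit ball where coordinate $v_{j-1}$ is at most $\tau$. The first term is the Moreau envelope of a distance function, so $\ell_i$ is convex and $1/\tau$-smooth. Moreover, $1/(\tau\mu)\le60000\,kT^3/s\le\kappa$ for small $c$.

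Add $k-mT$ losses equal to $\tau/2$, and let the remaining losses be zero. Assign all losses to indices by a uniformly random permutation.

*The minimizer.* At $w^P$, marked losses equal $\tau/2$ and unmarked labels have loss zero. Thus exactly $k$ losses are positive, and for $\nu=0$ the unique maximizer gives each of them weight $1/k$. For another path $P'$,

$$\sum_{i\in C_j}\langle\nabla\ell_i(w^P),w^{P'}-w^P\rangle=(1-2\tau)|C_j\setminus C_j'|-m\,\mathbf 1[v_{j-1}\ne v'_{j-1}].\tag{10}$$

If $v_{j-1}\ne v'_{j-1}$, then $|C_j\setminus C'_j|\ge(1-\tau)m$, so (10) is at least $-3\tau m$. Otherwise (10) is nonnegative. At the first level where the paths differ, property 1 makes it at least $(1-2\tau)m/20$. The sum over all levels therefore exceeds $m/40$.

The quadratic part of $g$ contributes

$$\mu\langle w^P,w^{P'}-w^P\rangle=-\frac\mu2\|w^{P'}-w^P\|_2^2\ge-\frac m{50k}.$$

Since $m/(40k)>m/(50k)$, the first-order optimality condition at $w^P$ holds strictly toward every other vertex. It continues to hold for small $\nu$. Thus $w^*=w^P$, and strong convexity gives (A2).

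The losses are at most $1$ on $\operatorname{dom}g$ and nonnegative at $w^P$, and $g\le g(w^P)$ on $\operatorname{dom}g$. Any fixed starting point there has gap at most $1$.

*Hiding the keys.* Split $N=T\lfloor n/240\rfloor$ queries into $T$ equal windows. Let $H_j(v)$ be the set of the $2m$ labels $(j,e,0,\operatorname{col}(v)_e)$ and $(j,e,1,\operatorname{col}(v)_e)$ with $e\in[m]$. The index sequence is independent of the permutation. With $t=\lceil m/20\rceil$, window $j$ meets at least $t$ labels of $H_j(v)$ with probability at most

$$\binom{2m}t240^{-t}\le2^{-m/20}.$$

By a union bound, this happens for no pair $(j,v)$, except with probability $T2^{b-m/20}<1/10$. Fix the method's randomness and a permutation outside this exceptional event. The path $P$ is still uniform.

During window $j$, an idealized oracle answers correctly, except that it treats all labels of level greater than $j$ as unmarked. Its transcript through window $j$ depends only on $(v_1,y_1,\dots,v_{j-1},y_{j-1})$ and on fewer than $m/20$ bits of $A_1v_j+A_2y_j$. The positions of these bits are determined by $v_{j-1}$. By property 2, the transcript is independent of $(v_j,\dots,v_T)$.

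Consider a query in window $j$ to a label of level $j'>j$. The true and idealized answers agree unless the projection of $x_{j'-1}$ onto the unit ball exceeds $\tau$ in coordinate $v_{j'-1}$. At most $1/\tau^2$ coordinates can do so, and the key $v_{j'-1}$ is uniform and independent of the query. Finally, a successful output identifies $v_T$, which is independent of the whole idealized transcript. Since $T^2\le n/3600$ and $2^b\ge n^3$, the success probability is at most

$$\frac1{10}+\frac N{\tau^22^b}+2^{-b}<\frac12.\qquad\square$$
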